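# Signal Classification Under the HMM Dependence When the Noise Dependence Is Unknown: A Sharp Sample-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hidden Markov models (HMMs) improve signal classification across two studies by attributing clusters of large z-scores to clusters of signals. This paper determines when that improvement is compatible with error control under unknown noise dependence. We consider normal shift alternatives with known proportions and sizes, in regimes where the signals are individually too weak or too rare to be classified. The noise is stationary, mixing and independent of the states, and has standard normal marginals. Each study has an explicit index $\Gamma_i$, determined by a complex zero of its marginal density. If the number $m$ of features satisfies $\log m\le(1-\eta)\min_i\Gamma_i$, every procedure that is valid for all such noise finds a vanishing fraction of the signals, even when the HMM holds exactly. The constant is sharp. For chains with long signal runs, the signals of study $i$ can be classified once $\log m\ge(1+\eta)\Gamma_i$, provided the signals are rare, the studies are associated, or the other study also meets its threshold. For polynomially rare signals with both studies above their thresholds, a valid procedure attains the oracle power for all transition matrices satisfying the mixing condition.

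**Keywords:** Hidden Markov model; Integrative analysis; Lower bound; Marginal false discovery rate; Model misspecification.

## 1 Introduction

In the integrative analysis of two genomic studies, each feature is to be labeled as a signal in neither study, in the first only, in the second only, or in both. Xiang, Zhao and Cai (2019) formulated this problem with total and set-specific constraints on the marginal false discovery rate (mFDR). Following Sun and Cai (2009), Li, Xiang, Chen and Qiu (2024) modeled the labels by a four-state Markov chain. They derived optimal oracle procedures and data-driven versions with the same asymptotic power.

Their theory assumes that the z-scores are independent given the labels, so that all clustering is due to the signals. In practice the noise may also be clustered. Li et al. (2024) therefore simulated independent labels with correlated noise, and found that their procedure performed well unless the signals were too weak. This suggests strengthening their theorems to give oracle power when the HMM holds together with error control when the noise is dependent. We determine how far such a strengthening is possible, for any procedure.

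Existing lower bounds for HMMs concern learning the parameters or recovering the states when the observations are conditionally independent (Abraham, Naulet and Gassiat, 2021; Gassiat, Kaddouri and Naulet, 2023; Kaddouri and Ndaoud, 2026). Zhao and Sun (2023) control the false discovery rate under a misspecified working HMM, but need exchangeability conditions on the null observations. Hall and Jin (2010) and Fan, Han and Gu (2012) treat jointly Gaussian noise. To our knowledge, no sample-size threshold has been obtained for noise of which only the marginals are specified.

Our contributions are as follows, all within the model of Section 2. First, below an explicit threshold, we match every HMM with a statistically indistinguishable model in which the labels are independent and the clusters belong to the noise. A procedure with nonvanishing power under the first model is invalid under the second. Second, we show that the threshold is sharp for chains with long signal runs, and that one study above the threshold can validate classifications in an arbitrarily less informative study when the runs are long enough. Third, for polynomially rare signals with both studies above the threshold, we attain the total and set-specific oracles without any run-length condition.

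Several tools have precedents. The alternating series for inverting a two-component location mixture appears in Bordes, Mottelet and Vandekerkhove (2006). Approximate factorizations of the normal law are the subject of the stability theory for Cramér's theorem, begun by Sapogov (1951). Complex zeros of transforms are used in deconvolution by Gassiat, Le Corff and Lehéricy (2020), whose noise has independent components with unknown laws.

Section 2 formulates the problem, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Model and definitions

We observe
$$X_{ij}=\mu_i\theta_{ij}+Z_{ij},\qquad i=1,2,\quad j=1,\dots,m,$$
with $\mu_i>0$. The values $(0,0),(1,0),(0,1),(1,1)$ of $\theta_j=(\theta_{1j},\theta_{2j})$ are the classes $0,1,2,3$. Put
$$p_i=P(\theta_{ij}=1),\quad q_i=1-p_i,\quad b_i=\log(q_i/p_i),\quad \bar p=\max(p_1,p_2).$$
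The parameters $p_i,\mu_i$ are known and may depend on $m$. Limits are taken as $m\to\infty$.

Fix $\tau\ge1$ with $\tau=m^{o(1)}$ and $m\bar p/\tau\to\infty$. Let $\mathcal M$ be the set of models with the following properties.

1. $(\theta_j)$ is a stationary Markov chain with the given $p_1,p_2$.
2. $Z_j=(Z_{1j},Z_{2j})$ is a stationary process independent of $(\theta_j)$, and each $Z_{ij}$ is $N(0,1)$.
3. $|P(B\mid A)-P(B)|\le2^{-\lfloor l/\tau\rfloor}$ whenever $P(A)>0$, $A$ is determined by $(\theta_t,Z_t)_{t\le j}$, and $B$ is determined by $(\theta_t,Z_t)_{t\ge j+l}$.

Let $\mathcal H\subset\mathcal M$ consist of the models in which all $Z_{ij}$ are independent. These are the Cartesian HMMs of Li et al. (2024) with normal shift alternatives.

Throughout, one of two regimes is assumed.

- **(W) Weak signals:** $p_1,p_2\in(0,1/2)$ are fixed and $\mu_1,\mu_2\to0$.
- **(R) Rare signals:** $p_1\asymp p_2\to0$ and $\mu_i^2\le(2-c_0)b_i$ for a fixed $c_0>0$.

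Regime (R) includes fixed effect sizes.

Let $\phi$ be the standard normal density and $\iota=\sqrt{-1}$. The marginal density $q_i\phi(z)+p_i\phi(z-\mu_i)$ vanishes at $z=x_i+\iota\omega_i$, where
$$x_i=\frac{b_i}{\mu_i}+\frac{\mu_i}{2},\qquad \omega_i=\frac{\pi}{\mu_i}.$$
The *index* of study $i$ is
$$\Gamma_i=x_i^2+\omega_i^2-\tfrac12(x_i-\omega_i)_+^2. \tag{1}$$
Under (R), $\Gamma_i\sim x_i^2/2$. Under (W),
$$\mu_i^2\Gamma_i\to\begin{cases}\pi^2+b_i^2,& b_i\le\pi,\\ (\pi+b_i)^2/2,& b_i\ge\pi,\end{cases} \tag{2}$$
so the formula changes at the signal proportion $1/(1+e^\pi)\approx0.041$.

### 2.2 Signal classification under unknown noise dependence

For a possibly randomized rule $\boldsymbol\delta=(\delta_1,\dots,\delta_m)$, let $R_k$ be the number of features assigned to class $k$, and $C_k$ the number of these assignments that are correct. With sums over $k=1,2,3$, define
$$\mathrm{ETP}=E\sum_kC_k,\qquad \mathrm{mFDR_T}=1-\frac{E\sum_kC_k}{E\sum_kR_k},\qquad \mathrm{mFDR}_{\rm S}^k=1-\frac{EC_k}{ER_k}.$$
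The expected number of non-null features has order $m\bar p$. We call a procedure *robustly valid* for the total problem if
$$\sup_{P\in\mathcal M}E_P\sum_k\{(1-\alpha)R_k-C_k\}\le o(m\bar p).$$
It is robustly valid for the set-specific problem if $\sup_{P\in\mathcal M}E_P\{(1-\alpha_k)R_k-C_k\}\le o(m\bar p)$ for each $k$. All levels are fixed in $(0,1-\lim\bar p)$.

Uniform asymptotic mFDR control implies robust validity. Conversely, robust validity gives asymptotic control of the corresponding mFDR whenever its denominator is at least of order $m\bar p$. Set-specific validity implies total validity at level $\max_k\alpha_k$.

## 3 Main Results

### 3.1 A lower bound for all procedures

**Theorem 1.** *Fix $\eta>0$, and let $P\in\mathcal H$ be any sequence of models.*

*(i) If $\log m\le(1-\eta)\min(\Gamma_1,\Gamma_2)$, there are models $P'\in\mathcal M$, with all $\theta_{ij}$ independent, such that the laws of the data under $P$ and $P'$ have total variation distance $o(1)$. Every rule with $\liminf \mathrm{ETP}/(m\bar p)>0$ under $P$ satisfies*
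$$\liminf\mathrm{mFDR_T}\ge1-\lim\bar p\quad\text{under }P'.$$
*Every robustly valid procedure, for either problem, has $\mathrm{ETP}=o(m\bar p)$ uniformly over $\mathcal H$.*

*(ii) Suppose only that $\log m\le(1-\eta)\Gamma_2$, and that $(\theta_{1j})$ and $(\theta_{2j})$ are independent Markov chains under $P$. Then every procedure that is robustly valid for the set-specific problem has $E_P(C_2+C_3)=o(m\bar p)$.*

**Remark 1.** The noise under $P'$ has exactly normal marginals and mixes at least as fast as the chain under $P$. All of its pairwise correlations tend to zero. The theorem applies even to procedures that are given the transition matrix of $P$.

**Example 1.** Take the first transition matrix in the simulations of Li et al. (2024). Each non-null state is retained with a fixed probability $1-h\in(0,1)$, and otherwise moves to a uniformly chosen other state. Change the probability of each transition out of class 0 to $m^{-\beta}$, and let $\mu_i=\sqrt{2r\log m}$ with $0<r<\beta<1$. Then $p_i\asymp m^{-\beta}$, and $\tau$ can be constant.

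The oracle has ETP of order $m\bar p$. To see this, fix an integer $L>4\beta/r$. Flag feature $j$ if the mean of $X_{ij},\dots,X_{i,j+L-1}$ exceeds $\mu_i/2$ for some $i$, and label each flagged feature by comparing its two z-scores with $\mu_i/2$. Windows without signals produce $O(m^{1-Lr/4})=o(m\bar p)$ expected flags. The other windows number $O(m\bar p)$ in expectation, and each produces an error with probability $o(1)$. Thus $\mathrm{mFDR_T}\to0$, while runs of length at least $L$ supply order $m\bar p$ correct labels.

Here $\Gamma_i/\log m\to(\beta+r)^2/(4r)$, which exceeds one exactly when
$$r<(1-\sqrt{1-\beta})^2.$$
In this range, every procedure that matches the oracle has total mFDR tending to one under $P'$. The curve is the detection boundary of the maximum test (Donoho and Jin, 2004).

### 3.2 Data-driven procedures

We first consider chains with long signal runs. Let $\ell\le\tau/2$ satisfy $\ell/\max_i(b_i/\mu_i^2)\to\infty$. Let $\mathcal H(\ell)$ contain the models in $\mathcal H$ with
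$$P(\theta_{i,j+1}=0\mid\theta_{ij}=1)\le1/\ell,\qquad i=1,2.$$
On this class, thresholding block averages correctly classifies almost all signals, whatever the values of $\Gamma_i$ (Appendix A.3). The difficulty is to verify from the data that the clusters are signals. The next lemma provides a statistic for this purpose. We suppress the study index.

**Lemma 1.** *For each $\eta>0$ there are constants $c,C>0$ and complex-valued functions $\psi$, depending on $p$ and $\mu$, with the following properties. Let $\chi(z)=q\psi(z)+p\psi(z+\mu)$, $Z\sim N(0,1)$ and $X\sim qN(0,1)+pN(\mu,1)$. Then $E\psi(Z)\to1$ and, for large $m$,*
$$E|\chi(Z)|\le e^{-c\Gamma},\qquad \sup|\psi|\le e^{C\Gamma},\qquad E|\psi(X)|^2\le e^{(1+\eta)\Gamma}.$$

The conditional mean of $\psi(X_j)$ given the entire noise process is $\chi(Z_j)$, which is nearly zero. Its covariance with neighboring z-scores therefore measures the dependence of the signals alone. Table 1 uses this fact.

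**Table 1: Block classification with verification.**

| Step | Operation |
|---|---|
| 1 | Choose $L$ with $\max_i(b_i/\mu_i^2)\ll L\ll\ell$, and a tolerance $\varepsilon_m\to0$ sufficiently slowly. Take $\psi_i$ from Lemma 1 with $\eta/2$ in place of $\eta$. |
| 2 | Cut the features into blocks of length $L$. In each block compute $Y_i=(L\mu_i)^{-1}\sum_jX_{ij}$, $D_i=1\{Y_i>1/2\}$, $U_i=(p_i-Y_i)L^{-1}\sum_j\mathrm{Re}\,\psi_i(X_{ij})$ and $\Delta=\min(1,\lvert Y_2-D_2\rvert)$. Write $\langle\cdot\rangle$ for an average over all blocks, and $\langle\cdot\rangle_s$ for an average over those with $D_1=s$. |
| 3 | Check $A_i$ requires $\langle U_i\rangle\ge q_i-\varepsilon_m$, $\langle(Y_i-p_i)^2\rangle\le p_iq_i+\varepsilon_m$ and $\langle D_i\rangle\le p_i(1+\varepsilon_m)$. |
| 4 | Check $B$ requires that both values of $D_1$ occur, that $\langle\Delta\rangle_0,\langle\Delta\rangle_1\le\varepsilon_m$, and that $\lvert\langle D_2\rangle-p_2\rvert\le\varepsilon_m$. Under (W) it also requires $\lvert\langle D_2\rangle_1-\langle D_2\rangle_0\rvert\ge c_1$, for a fixed $c_1>0$. |
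| 5 | If the checks in use pass, give every feature in a block the label $(D_1,D_2)$. Otherwise assign all features to class 0. Leftover features go to class 0. |

**Theorem 2.** *Fix $\eta>0$.*

*(i) If $\log m\ge(1+\eta)\max(\Gamma_1,\Gamma_2)$, the procedure using Checks $A_1$ and $A_2$ is robustly valid for both problems. Uniformly over $\mathcal H(\ell)$,*
$$\mathrm{ETP}=mP(\theta_j\ne0)-o(m\bar p). \tag{3}$$

*(ii) Suppose only that $\log m\ge(1+\eta)\Gamma_1$, and use Checks $A_1$ and $B$. Under (R), report only classes 1 and 3. The procedure is robustly valid for both problems. Under (R), $E(C_1+C_3)=(1-o(1))mp_1$ uniformly over $\mathcal H(\ell)$. Under (W), (3) holds uniformly over the models in $\mathcal H(\ell)$ with $|\mathrm{Cov}(\theta_{1j},\theta_{2j})|\ge c_1$.*

**Remark 2.** In both regimes, $\min(\Gamma_1,\Gamma_2)$ is therefore the exact first-order threshold at which robust validity becomes compatible with nonvanishing power on $\mathcal H$. The results also reveal a benefit of integration. Under (W) and set-specific control, the signals of study 2 require $\log m\ge(1-o(1))\Gamma_2$ when the studies are independent. When they are associated and the runs are long, it is enough to exceed $\Gamma_1$, which may be far smaller.

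For polynomially rare signals, the run-length condition can be removed. Let $\mathrm{ETP}^*(P)$ be the supremum of ETP over rules that satisfy the mFDR constraints under $P$, including the rule that reports nothing.

**Theorem 3.** *Let $p_1\asymp p_2=m^{-\beta+o(1)}$ and $\mu_i=\sqrt{2r_i\log m}$, where $0<\beta<1$ and*
$$(1-\sqrt{1-\beta})^2<r_i<\beta,\qquad i=1,2.$$
*For each of the two problems, there is a robustly valid procedure that does not use the transition matrix and satisfies*
$$\mathrm{ETP}\ge\mathrm{ETP}^*(P)-o(m\bar p)\quad\text{uniformly over }P\in\mathcal H.$$

In Example 1, the best robustly valid procedure thus passes from a vanishing fraction of the oracle's power to all of it as $r$ crosses $(1-\sqrt{1-\beta})^2$.

## 4 Discussion

The guarantees of Li et al. (2024) are stated under conditional independence, and our results do not contradict them. They show how many features are needed to keep the gain in power when error control must hold without that assumption. For weak signals, the number is exponential in $1/\mu^2$, with the constant in (2). For a fixed effect size, the critical signal proportion is $\exp\{-(1+o(1))\mu\sqrt{2\log m}\}$, which is larger than every negative power of $m$.

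Three limitations should be noted. The upper bounds use the known $p_i$, $\mu_i$ and $\tau$ (and $\ell$ in Theorem 2); the lower bound still applies when these are unknown, but we have not proved it sharp there. The noise in the lower bound is not jointly Gaussian, so assuming joint normality may lower the threshold. Finally, the results are asymptotic, and we make no claim about the computational efficiency of the procedure in Theorem 3.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line, and $\bar\Phi=1-\Phi$ is the normal tail function. For a single study, put $\rho=p/q=e^{-b}$ and $a=b/\mu$. From (1),
$$\Gamma\to\infty,\qquad x^2+\omega^2\le2\Gamma,\qquad b\le x^2/2\le\Gamma,\qquad 1/\mu\le\sqrt\Gamma.$$
We also use
$$\rho\phi(z-\mu)/\phi(z)=e^{\mu(z-x)}. \tag{4}$$

The inequality of Ibragimov (1962) bounds the covariance of two variables by $2\varphi^{1/2}$ times the product of their $L^2$ norms, where $\varphi$ is the uniform mixing coefficient between them. Hence, for a function $F$ of a block of length $L$, averaged over $n$ consecutive blocks,
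$$\mathrm{Var}\langle F\rangle\le C(1+\tau/L)\,EF^2/n. \tag{5}$$
In particular, the number $M_n$ of non-null features among $n$ consecutive ones satisfies
$$EM_n^2\le(2n\bar p)^2+Cn\tau\bar p. \tag{6}$$

### A.1 An approximate Bernoulli factor of the normal law

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Lemma 2.** *If $\log m\le(1-\eta)\Gamma$, there are probability densities $w,v_0,v_1$ such that, with $g=qw+pw(\cdot-\mu)$:*

*(a) $qv_0+pv_1=\phi$;*

*(b) $H^2(g,\phi)+qH^2(v_0,w)+pH^2(v_1,w(\cdot-\mu))=o(1/m)$;*

*(c) for each fixed $\kappa\in(\lim p,1)$, $\int w(z-\mu)1\{pw(z-\mu)>\kappa g(z)\}\,dz\to0$.*

**Proof.** Define
$$w_-(z)=\frac1q\sum_{l\ge0}(-\rho)^l\phi(z-l\mu),\qquad w_+(z)=-\frac1q\sum_{l\le-1}(-\rho)^l\phi(z-l\mu).$$
By telescoping, $qw_\pm(z)+pw_\pm(z-\mu)=\phi(z)$. With $y=z-a$, the $l$th term has absolute value $q^{-1}\phi(z)e^{l\mu y-l^2\mu^2/2}$. Alternating series bounds give
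$$0\le w_-(z)\le\phi(z)/q\qquad(z\le x), \tag{7}$$
$$w_+(z)\ge\phi(z)e^{-\mu y-\mu^2/2}\big(1-e^{-\mu y-3\mu^2/2}\big)\qquad(z\ge a). \tag{8}$$

*Regime (R).* Let $w^\circ=w_-1_{(-\infty,x]}$ and $g^\circ=qw^\circ+pw^\circ(\cdot-\mu)$. Then $g^\circ=\phi$ on $(-\infty,x]$, and $0\le g^\circ\le\rho\phi(\cdot-\mu)$ elsewhere. Since $x\ge\mu$, (4) gives
$$\|g^\circ-\phi\|_1\le\bar\Phi(x)+\rho\bar\Phi(x-\mu)\le e^{-x^2/2}=o(1/m).$$
Normalize $w^\circ$ to obtain $w$. Then $\|g-\phi\|_1=o(1/m)$.

Take independent $\xi\sim\mathrm{Bernoulli}(p)$ and $W\sim w$, and couple $\mu\xi+W$ maximally with a standard normal $Z$. Let $v_s$ be the density of $Z$ given $\xi=s$. This gives (a). It also gives (b), because the coupling fails with probability $o(1/m)$ and $H^2$ is at most twice the total variation distance.

For $z\le x$, (4) and (7) give $pw(z-\mu)/g(z)\le e^{\mu(z-x)}$. Also $w\le2\phi$ for large $m$. The integral in (c) is therefore at most
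$$2\bar\Phi\left(\frac{b-\mu^2/2-\log(1/\kappa)}{\mu}\right)\to0.$$

*Regime (W).* Let $\Theta=w_--w_+$. Shifting the summation index gives $\Theta(z+\mu)=-\rho\Theta(z)$. Poisson summation gives
$$\Theta(z)=\frac{\sqrt{2\pi}}{q\mu}\,\phi(z)e^{y^2/2}\sum_{l\text{ odd}}e^{-l^2\omega^2/2+\iota l\omega y}. \tag{9}$$

Fix $0<\gamma<\min(b,\pi)$. The continuous function $z\mapsto\int_z^{z+\mu}\Theta$ is multiplied by $-\rho$ under a shift by $\mu$. It therefore has a zero $z_0\in[a+\gamma/\mu,\ a+\gamma/\mu+\mu]$. Set
$$w=w_-1_{(-\infty,z_0)}+w_+1_{[z_0,\infty)},\qquad d=q\Theta\,1_{[z_0,z_0+\mu)}.$$
Then $g=\phi-d$ and $\int d=0$.

On $K=[a,z_0+\mu]$, (8) and (9) yield
$$w_+\ge c\mu^2\phi,\qquad |\Theta|\le C\mu^{-1}e^{-(\pi^2-\gamma^2)/(2\mu^2)}\phi.$$
Hence $w\ge c\mu^2\phi$ on $K$ for large $m$. By (7) and (8), $w\ge0$ elsewhere. Since $\int w=\int g=1$, $w$ is a density.

On the support of $d$, both $w(z)$ and $w(z-\mu)$ are at least $c\mu^2\phi(z)$. Thus $v_s=w(\cdot-s\mu)+d$ are densities, and they satisfy (a). Each squared distance in (b) is at most
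$$C\mu^{-2}\int\frac{d^2}{\phi}\le C\mu^{-4}\exp\left[-\frac{\pi^2-\gamma^2+(b+\gamma)^2/2}{\mu^2}\right].$$
As $\gamma\uparrow\min(b,\pi)$, the numerator in the exponent tends to the limit in (2). A suitable fixed $\gamma$ makes the bound at most $e^{-(1-\eta/2)\Gamma}=o(1/m)$.

Finally, $z_0\to\infty$ and $\rho<1$ is fixed. Dominated convergence in the series for $w_-$ shows that $w$ and $w(\cdot-\mu)$ both tend pointwise to $\phi$. By Scheffé's lemma, $\|w-w(\cdot-\mu)\|_1\to0$. On the set in (c),
$$(1-p/\kappa)\,w(z-\mu)\le w(z-\mu)-g(z)=q\{w(z-\mu)-w(z)\}.$$
Integrating proves (c). ∎

### A.2 Proof of Theorem 1

*The alternative model.* Let $\xi$ have the law of the state chain under $P$. Independently, draw all $\theta_{ij}\sim\mathrm{Bernoulli}(p_i)$ independently. Given $\xi$, draw the $Z_{ij}$ independently from the densities $v_{i,\xi_{ij}}$ of Lemma 2. This defines $P'$.

The noise is independent of $\theta$ and has normal marginals by Lemma 2(a). The process $(\theta,Z)$ is a coordinatewise function of $\xi$ and an independent i.i.d. sequence, so it inherits the mixing bound. Thus $P'\in\mathcal M$.

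For Remark 1, covariances between distinct noise variables equal those between their conditional means given $\xi$. The variance of such a mean is $p_iq_i\mu_i^2$ under (W), and at most $E(Z_{ij}^2\xi_{ij})/q_i$ under (R). Both tend to zero.

*Indistinguishability.* Consider the auxiliary law $Q$ given by
$$X_{ij}=\mu_i\theta_{ij}+\mu_i\xi_{ij}+W_{ij},$$
where the $W_{ij}\sim w_i$ are independent of each other and of $(\theta,\xi)$. Given $\xi$, the data under $Q$ are independent with densities $g_i(\cdot-\mu_i\xi_{ij})$. Replacing $g_i$ by $\phi$ gives the law of the data under $P$. Given $(\theta,\xi)$, replacing the densities $w_i(\cdot-\mu_i\xi_{ij})$ of $X_{ij}-\mu_i\theta_{ij}$ by $v_{i,\xi_{ij}}$ gives $P'$.

Since $H^2$ is subadditive over products, Lemma 2(b) implies
$$\mathrm{TV}(P_X,Q_X)\to0,\qquad \mathrm{TV}(Q_{\theta,X},P'_{\theta,X})\to0. \tag{10}$$

*Errors under $P'$.* Fix $\kappa\in(\lim\bar p,1)$, and let class $k$ have a signal in study $i$. Under $Q$, given $(\xi,X)$, the $\theta_{ij}$ are independent with success probabilities
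$$t_j=\frac{p_iw_i(X_{ij}-\mu_i\xi_{ij}-\mu_i)}{g_i(X_{ij}-\mu_i\xi_{ij})}.$$
For every rule,
$$C_k-\kappa R_k\le\sum_j\theta_{ij}1\{t_j>\kappa\}+\sum_j1\{\delta_j=k,\ t_j\le\kappa\}(\theta_{ij}-t_j).$$
The first sum has mean $o(m\bar p)$ by Lemma 2(c). The second has second moment at most $mp_i$. Hence $E_Q(C_k-\kappa R_k)_+=o(m\bar p)$.

This positive part is at most $\sum_j\theta_{ij}$, whose $L^2$ norm is $O(m\bar p)$ under both $Q$ and $P'$. Uniform integrability and (10) give
$$E_{P'}C_k\le\kappa E_{P'}R_k+o(m\bar p). \tag{11}$$

*Conclusion.* Suppose $\mathrm{ETP}\ge cm\bar p$ under $P$ along a subsequence. By (6) and the Paley–Zygmund inequality, $\sum_kC_k\ge cm\bar p/2$ with $P$-probability bounded away from zero. The same then holds for $\sum_kR_k$, which is observable. By (10), $E_{P'}\sum_kR_k\ge c'm\bar p$ for some $c'>0$.

Now (11) gives $\mathrm{mFDR_T}\ge1-\kappa-o(1)$ under $P'$, and we let $\kappa\downarrow\lim\bar p$. For $\kappa<1-\alpha$, it also gives
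$$E_{P'}\sum_k\{(1-\alpha)R_k-C_k\}\ge(1-\alpha-\kappa)c'm\bar p-o(m\bar p),$$
which rules out robust validity. The sequence $P$ was arbitrary, so (i) follows.

For (ii), keep the states and noise of study 1, and apply the construction to study 2 only. Because the two original chains are independent, the new states form a Markov chain independent of the new noise. The mixing bound is inherited as before. Relation (10) holds, as does (11) for $k=2,3$. Apply the concluding argument to each of these classes. ∎

### A.3 Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Fix a small $\zeta\in(0,1/2)$ and put $s=\zeta\sqrt\Gamma$.

*Case 1: $\mu\le s$.* Let $t=a+\iota\omega$, so that $q+pe^{t\mu}=0$. Define
$$\psi(z)=e^{tz-t^2/2}\,1\{z\le a+\omega+s+\mu\}.$$
Then $\chi(z)=q\psi(z)1\{z>a+\omega+s\}$. Since $|e^{tz-t^2/2}|\phi(z)=e^{\omega^2/2}\phi(z-a)$, both $E|\chi(Z)|$ and $|E\psi(Z)-1|$ are at most
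$$e^{\omega^2/2}\bar\Phi(\omega+s)\le e^{-s^2/2}.$$
Using $a,x,\omega\le\sqrt{2\Gamma}$ and $|x-a|\le s$, we get $\sup|\psi|\le e^{C\Gamma}$ and
$$E|\psi(Z)|^2=e^{a^2+\omega^2}\Phi(\omega+s+\mu-a)\le e^{a^2+\omega^2-(a-\omega-2s)_+^2/2}\le e^{(1+O(\zeta))\Gamma}.$$
Also $|\psi(z+\mu)|\le e^b|\psi(z)|$, with $b=a\mu=O(\zeta\Gamma)$. So a bound of the same form holds for $E|\psi(X)|^2$.

*Case 2: $\mu>s$.* For large $m$ this occurs only under (R), where $\mu\le x$ and $\Gamma\sim x^2/2$. Let
$$I=[x+\zeta\mu,\ x+\zeta\mu+1],\qquad u_l=\rho^lP(Z+l\mu\in I),\quad l=0,1,2.$$
By (4),
$$u_0\le e^{-\zeta\mu^2}u_1,\qquad u_2\le e^{\mu-(1-\zeta)\mu^2}u_1,\qquad u_1\ge u_0\ge e^{-(1+O(\zeta))\Gamma}. \tag{12}$$
Take $\psi(z)=\{\rho1_I(z+\mu)-1_I(z)\}/u_1$. Then $E\psi(Z)=1-u_0/u_1$, and
$$\chi(z)=q\{\rho^21_I(z+2\mu)-1_I(z)\}/u_1.$$
Thus $E|\chi(Z)|\le(u_0+u_2)/u_1$ and $\sup|\psi|\le1/u_1$. Moreover,
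$$E\psi(X)^2\le\{\rho(u_1+u_2)+u_0+u_1\}/u_1^2\le4/u_1.$$

In both cases, a sufficiently small $\zeta$ proves the lemma. ∎

**Proof of Theorem 2.** In a block of one study, write $Y=T+N$. Here $T$ is the mean of the states, $N=\bar Z/\mu$, and $\bar Z$ is the mean of the noise. The variables $T$ and $N$ are independent, with $ET=p$ and $EN=0$.

*Step 1: a sufficient condition for correct labels.* Suppose
$$E\{T(1-T)\}=o(p),\qquad EN^2=o(1),\qquad ED\le p(1+o(1)). \tag{13}$$
If $D=0$, then $T\le3/4$ or $|N|\ge1/4$. Therefore
$$E\{T(1-D)\}\le4E\{T(1-T)\}+16p\,EN^2=o(p).$$
Also $E\{(1-T)D\}=ED-p+E\{T(1-D)\}=o(p)$. The fraction of wrong labels in the block is $|D-T|$, and we have shown
$$E|D-T|=o(p). \tag{14}$$

Condition (13) holds uniformly on $\mathcal H(\ell)$, without any condition on $\Gamma$. Indeed, a block contains a change of state with probability at most $2pL/\ell$. Furthermore, $EN^2=1/(L\mu^2)$ and $P(N>1/2)\le e^{-L\mu^2/8}=o(p)$.

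*Step 2: Check $A$.* Suppose $\log m\ge(1+\eta)\Gamma$. All estimates in this step are uniform over $\mathcal M$. Independence of states and noise gives
$$E\{\psi(X_j)(p-T)\}=\frac{\mathrm{Cov}(\theta_j,T)}{p}\{E\psi(Z)-E\chi(Z)\},\qquad E\{\psi(X_j)N\}=E\{\chi(Z_j)N\}.$$
Jensen's inequality gives $Ee^{t\bar Z}\le e^{t^2/2}$ for real $t$, whatever the dependence. Splitting expectations at $|\bar Z|=\Gamma$ and using Lemma 1, we obtain $E|\chi(Z_j)N|=o(1)$ and
$$EU^2\le C\Gamma^3e^{(1+\eta/2)\Gamma}\le m^{1-c}.$$
Since $\mathrm{Var}\,T=pq-E\{T(1-T)\}$, averaging over $j$ yields
$$EU=q-\frac{E\{T(1-T)\}}{p}+o(1),\qquad E(Y-p)^2=pq-E\{T(1-T)\}+EN^2. \tag{15}$$

We also have $E(Y-p)^4\le C\Gamma^2$ and $mp\ge m^c$. By (5), $\langle U\rangle$ and $\langle(Y-p)^2\rangle$ differ from their means by $o_P(1)$, while $\langle D\rangle-ED=o_P(ED+p)$.

Two conclusions follow from (15). First, Check $A$ passes with probability tending to one uniformly on $\mathcal H(\ell)$, if $\varepsilon_m\to0$ slowly enough. Second, (13) holds along any sequence in $\mathcal M$ whose probability of passing stays away from zero.

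*Step 3: part (i).* Each version of the procedure reports at most $O(m\bar p)$ features. To prove that the expected number of false reports is uniformly $o(m\bar p)$, it therefore suffices to consider sequences whose passing probability stays away from zero. Along these, (14) holds for both studies. This proves validity.

On $\mathcal H(\ell)$, (14) holds and the checks fail with probability $o(1)$. By (6), failure costs $o(m\bar p)$ expected true positives. This proves (3).

*Step 4: part (ii).* Again consider a sequence whose passing probability stays away from zero. Then (14) holds for study 1. Let $J=\theta_{1j}$, where $j$ is chosen uniformly in the block. Since $P(J\ne D_1)=o(p_1)$, conditioning on $J=s$ and on $D_1=s$ gives laws at total variation distance $o(1)$.

By (5), the averages in Check $B$ consistently estimate the corresponding expectations. Hence $E(\Delta\mid J=s)\to0$ and $ED_2-p_2\to0$. Pass to a subsequence on which $Y_2$, given $J=s$, converges in law to $\mathrm{Bernoulli}(\gamma_s)$ for $s=0,1$. Under (R), $\gamma_0=0$. Under (W), $\gamma_0\ne\gamma_1$.

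The variable $N_2=Y_2-T_2$ is tight and independent of $(J,T_2)$. Along a further subsequence, there are limits satisfying
$$T_s^*+N^*\sim\mathrm{Bernoulli}(\gamma_s),\qquad s=0,1,$$
with independent summands and the same law of $N^*$.

Suppose $N^*$ were nondegenerate. A sum of two independent nondegenerate variables has at least three support points, so both $T_s^*$ would be constant. The two Bernoulli laws would then be nondegenerate translates of one another, and hence equal. This is impossible in either regime. So $N^*$ is constant. The unconditional limits of $Y_2$ and $T_2$ both have mean $\lim p_2$, so that constant is zero.

Consequently,
$$E(|D_2-T_2|\mid J=s)\le E(\Delta\mid J=s)+E\min(1,|N_2|)\to0.$$
The expected number of wrong study-2 labels is thus $o(mp_1)$ on blocks with $D_1=1$, and $o(m)$ overall. Together with (14) for study 1, this proves validity in both regimes.

On $\mathcal H(\ell)$, (14) holds for both studies, and $N_2$ is independent of $D_1$ and tends to zero in probability. Since $p_1\asymp p_2$, the conditions of Check $B$ involving $\varepsilon_m$ hold with probability tending to one. Under (W),
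$$\langle D_2\rangle_1-\langle D_2\rangle_0=\mathrm{Cov}(\theta_{1j},\theta_{2j})/(p_1q_1)+o_P(1),$$
and $p_1q_1\le1/4$. So the remaining condition also holds on the stated subclass. The power assertions follow as in Step 3. ∎

### A.4 Proof of Theorem 3

The procedure estimates the chain, optimizes a rule for short blocks, and verifies that rule by adding synthetic signals to the data. Put $L=\lceil\tau\log^2m\rceil$ and $\varepsilon_m=(\log m)^{-1/2}$.

*Step 1: estimating the chain under every model in $\mathcal M$.* Use the first $\lfloor m/\log m\rfloor$ features. Two adjacent features have four coordinates. Fix one of them, $v$, and let $\mu,\rho,q,I,u_l$ refer to its study, as in Case 2 of Lemma 1. Since $\lim\Gamma_i/\log m<1$, (12) with small $\zeta$ gives
$$u_1\ge m^{-1+c},\qquad u_0+u_2\le m^{-c}u_1.$$

For a subset $S$ of the other three coordinates, put $X_S=\prod_{u\in S}(X_u/\mu_u)$. Define $Z_S$ likewise, and put $\theta_S=\prod_{u\in S}\theta_u$. Let
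$$\Lambda_1(S)=\frac{E\{1_I(X_v)X_S\}}{qu_1},\qquad \Lambda_0(S)=\frac{\rho E\{1_I(X_v+\mu)X_S\}}{u_1},$$
and let $\lambda(S)=E(Z_S\mid Z_v+\mu\in I)$. The event that one of the four noise variables exceeds $\log m$ in absolute value contributes less than any power of $m$. Outside that event, the products are $O(\log^3m)$.

The event $\{X_v\in I\}$ has probability $qu_1$ jointly with $\theta_v=1$, and $qu_0$ jointly with $\theta_v=0$. Expanding $X_S$ and using independence of states and noise,
$$\Lambda_1(S)=\sum_{S'\subset S}E(\theta_{S'}\mid\theta_v=1)\,\lambda(S\setminus S')+O(m^{-c}). \tag{16}$$
The event that $X_v+\mu\in I$ and one of the four states is nonzero has probability $O((\bar pu_1+u_2)/\rho)$. Hence
$$\Lambda_0(S)=\lambda(S)+O(m^{-c}).$$

By (5), the sample versions of $\Lambda_0$ and $\Lambda_1$ have variance at most $m^{o(1)}/(mu_1)\le m^{-c}$. System (16) is triangular, with $\lambda(\emptyset)=1$ and coefficients $O(\log^3m)$. Solving its sample version for each $v$ estimates all nonconstant product moments of the four states to within $\bar pm^{-c}$, with probability tending to one. Inclusion–exclusion gives the law of $(\theta_j,\theta_{j+1})$ to the same order.

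Choose $\widehat P$ from a countable dense subset of $\mathcal H$ so that its pair law is closest to this estimate, up to $\bar p/m$. Two stationary chains whose pair laws differ by $e$ in $L^1$ have length-$L$ laws differing by at most $2Le$. Thus, with probability tending to one uniformly on $\mathcal M$,
$$\mathrm{TV}\big(P_{\theta_1,\dots,\theta_L},\widehat P_{\theta_1,\dots,\theta_L}\big)\le CL\bar pm^{-c}. \tag{17}$$

*Step 2: block rules approximate the oracle.* A block rule $d$ is a randomized rule using only the data in a block of length $L$. Let $\bar R_k(d,P)$ and $\bar C_k(d,P)$ be its expected counts per block, divided by $L\bar p$. Define its constraint violation $V(d,P)$ as
$$\sum_k\{(1-\alpha)\bar R_k-\bar C_k\}\quad\text{or}\quad\max_k\{(1-\alpha_k)\bar R_k-\bar C_k\},$$
according to the problem. We claim that each $P\in\mathcal H$ has a block rule with
$$V(d,P)\le\frac{C}{\log m},\qquad \sum_k\bar C_k(d,P)\ge\frac{\mathrm{ETP}^*(P)}{m\bar p}-\frac{C}{\log m}. \tag{18}$$

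Take a feasible full-data rule with ETP within $\bar p$ of the supremum, and fix a block. Let $B$ be the pair of states immediately outside it. Draw $B'$ from the conditional law of $B$ given the block data, simulate the outside data given $B'$, and apply the full-data rule. This defines a block rule with unchanged expected numbers of reports in the block.

Given $B$, the outside data are independent of the states and data inside the block. The true and simulated outside data can therefore be coupled to agree when $B$ and $B'$ are both null. This event fails with probability at most $8\bar p$. By (6) and the Cauchy–Schwarz inequality, the expected loss of correct reports is at most
$$(8\bar p\,EM_L^2)^{1/2}\le C\bar p\sqrt{L\tau}\le CL\bar p/\log m.$$

Mix these rules uniformly over the $\lfloor m/L\rfloor$ blocks. Feasibility gives $ER_k=O(m\bar p)$, and leftover features contain at most $2L\bar p$ expected signals. This proves (18).

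Now choose $\hat d$ to maximize $\sum_k\bar C_k(d,\widehat P)$, up to $1/m$, subject to $V(d,\widehat P)\le\varepsilon_m$. If $P\in\mathcal H$ and (17) holds, the normalized counts of every block rule differ by $O(Lm^{-c})$ between $P$ and $\widehat P$. By (18),
$$V(\hat d,P)\le(1+o(1))\varepsilon_m,\qquad \sum_k\bar C_k(\hat d,P)\ge\frac{\mathrm{ETP}^*(P)}{m\bar p}-o(1). \tag{19}$$

*Step 3: verification.* Skip $L$ features after the training sample, and cut the rest into $n$ blocks, so that $nL\sim m$. By the mixing condition, these data are independent of the training sample up to total variation error $2^{-\lfloor L/\tau\rfloor}$. This is smaller than any power of $m$, so we may treat $\widehat P$ and $\hat d$ as fixed. Apply $\hat d$ to each block, and let $\widehat R_k$ be its number of class-$k$ labels divided by $nL\bar p$.

For a $2\times L$ array $z$, draw states $\tilde\theta$ from $\widehat P$ and apply $\hat d$ to $(\mu_i\tilde\theta_{ij}+z_{ij})$. Let $G_k(z)$ be the expected number of class-$k$ labels that agree with $\tilde\theta$, divided by $L\bar p$. Then $0\le G_k\le1$. Let $\widehat C_k$ be the average of $G_k$ over the observed blocks.

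The procedure reports the labels if the violation computed from $(\widehat R_k,\widehat C_k)$ is at most $2\varepsilon_m$. Otherwise it reports nothing. Because $\widehat C_k\le1$, it always makes $O(m\bar p)$ reports.

Let $P\in\mathcal M$, and suppose (17) holds. The states are independent of the noise, and a block of data equals its noise with probability at least $1-2L\bar p$. Therefore
$$\bar C_k(\hat d,P)=EG_k(Z_{\rm block})+O(Lm^{-c})=EG_k(X_{\rm block})+O(Lm^{-c}+L\bar p).$$
A normalized count in one block is at most $1/\bar p$, so its second moment is at most its mean divided by $\bar p$. Let $C_k^\circ$ count the correct class-$k$ labels before verification. By (5), with probability tending to one uniformly,
$$|\widehat C_k-\bar C_k|+\left|\frac{C_k^\circ}{nL\bar p}-\bar C_k\right|\le m^{-c},\qquad |\widehat R_k-\bar R_k|\le m^{-c}(1+\bar R_k). \tag{20}$$

On (20), any reported labels violate the required count inequalities by at most $o(m\bar p)$. The exceptional events also contribute $o(m\bar p)$, by the bound on the number of reports. This proves robust validity.

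If $P\in\mathcal H$, (19) and (20) show that, with probability tending to one uniformly, the labels are reported and at least $\mathrm{ETP}^*(P)-o(m\bar p)$ of them are correct. Since $\mathrm{ETP}^*(P)\le2m\bar p$, taking expectations completes the proof. ∎
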